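\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\spara}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\Q}{\mathcal{Q}}

\begin{document}

\title{Restrict the workload: a short proof of optimal materialization for Variable Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inference on a Bayesian network can be made faster by storing some of the factors that Variable Elimination computes. Aslay, Ciaperoni, Gionis, and Mathioudakis proved that a dynamic program finds the best $k$ factors for a given workload in time $\mathcal{O}(nhk^2)$, where $n$ and $h$ are the size and height of the elimination tree. We give a proof that consists of one identity and one induction. The idea is that storing a factor deletes from the workload the queries it serves, which leaves a smaller instance of the same problem. The proof applies directly to trees of any degree and relies on no earlier result.
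\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Bayesian network is usually built once and queried many times. When the queries are answered by Variable Elimination~\cite{zhang} under a fixed order, their computations follow a common \emph{elimination tree}, and many of them produce the same intermediate factors. It therefore pays to \emph{materialize} a few factors in advance. Aslay et al.~\cite{aslay} asked which $k$ factors save the most work in expectation. Their main result (Theorems~1 and~2 of~\cite{aslay}) is that a dynamic program finds an optimal choice in time $\mathcal{O}(nhk^2)$.

The difficulty is that materialized factors interact: a factor saves nothing for a query that is served higher in the tree. Aslay et al.\ handle this by studying the share of a global solution's benefit that arises inside a subtree. They show that the usefulness of a node depends only on its lowest selected ancestor, and then that the share of a subtree has a similar locality property. They go on to prove optimal substructure by an exchange argument, an additivity rule for shares, and a formula for the probability of usefulness.

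Can one avoid reasoning about the part of the solution that lies outside a subtree? We do so by making the workload a parameter. If the root is selected, the queries it serves are settled, and we delete them. What is left is the original problem on the subtrees of the children, with fewer queries. The dynamic program is then an exhaustive search over the two choices at the root. It is fast because the deleted sets are nested along each root-to-leaf path, so only $\mathcal{O}(h)$ workloads can reach a node.

In summary, we present:
\begin{itemize}
\item A short, self-contained proof of the optimality and running time of the algorithm of Aslay et al., for every workload and for trees of any degree. (Section~\ref{sec:dp})
\item A one-paragraph proof of the submodularity behind their greedy guarantee. (Section~\ref{sec:greedy})
\item The extension to space budgets, and the observation that a known counting argument lowers the running time to $\mathcal{O}(nhk)$. (Section~\ref{sec:extensions})
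\end{itemize}
The main proof does not depend on the last two items.

\section{Related work}
\label{sec:related}

The model and both algorithms are due to Aslay et al.~\cite{aslay}, who also evaluate materialization experimentally. The same authors later studied junction trees, under a different objective~\cite{ciaperoni}. We know of no proof of the theorem other than the original one. Our Lemma~\ref{lemma:root} takes the place of its additivity rule (Lemma~4 of~\cite{aslay}), but it mentions no ancestor of the subtree and follows directly from the definition of usefulness. Lemmas~1--3 of~\cite{aslay} are then unnecessary, as is the conversion to a binary tree. The inclusion~\eqref{eq:nested} below is also used in~\cite{aslay}, to prove Lemmas~1 and~5 there.

Recurrences of the same shape are classical in facility location. Tamir~\cite{tamir} gave one for the $k$-median problem on trees. Closest to our setting are the $k$-median problem on directed trees~\cite{vigneron,chrobak} and the placement of caches for a single web server~\cite{krishnan}. Related recurrences continue to appear, for instance in checkpoint placement~\cite{shirokikh} and index compression~\cite{xie}. Branching on the root and splitting the budget among its children is standard in this literature.

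In the directed $k$-median problem, the objective is defined through nearest selected ancestors. The benefit of a materialization is not, although it can be rewritten in that form (Section~\ref{sec:greedy}). A proof along those lines needs the rewriting, followed by the correctness proof of a $k$-median algorithm. Restricting the workload lets the induction run on the benefit as it is defined. This reading of the table, and the resulting proof, are our contribution.

\section{Setting and problem statement}
\label{sec:setting}

We recall the model of~\cite{aslay}, keeping its notation where possible.

\spara{Queries.}
Let $X$ be the set of variables of a Bayesian network. A query $q$ mentions some of the variables, as free or bound, and the remaining set $Z_q\subseteq X$ is summed out. A \emph{workload} is a probability distribution on the set $\Q$ of all queries. For $W\subseteq\Q$ we write $\Pr(W)=\sum_{q\in W}\Pr(q)$.

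\spara{Elimination tree.}
The elimination order determines a tree $T$ with root $r$, $n$ nodes, and height $h$. Its leaves are the tables of the network. Each internal node processes one variable and computes a factor from those of its children. For a node $u$, let $T_u$ be the set consisting of $u$ and its descendants, $X_u$ the set of variables associated with $T_u$, and $A_u$ the set of proper ancestors of $u$. Thus $X_u\subseteq X_v$ for $v\in A_u$. Each node $x$ has a cost $c(x)\ge0$, and computing $u$ from the leaves costs $b(u)=\sum_{x\in T_u}c(x)$.

\spara{Materialization.}
Materializing $u$ stores its factor with all of $X_u$ summed out, so we say that $u$ \emph{serves} $q$ if $X_u\subseteq Z_q$. Leaves are already stored, and from now on $R$ always denotes a set of internal nodes.

\begin{definition}[Usefulness]
A node $u\in R$ is useful for $q$ with respect to $R$ if $u$ serves $q$ and no node of $R\cap A_u$ does. We let $\delta_q(u;R)$ be $1$ in this case and $0$ otherwise.
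\end{definition}

\begin{definition}[Benefit]
The benefit of $R$ on a set of queries $W\subseteq\Q$ is
\[
B(R;W)=\sum_{q\in W}\Pr(q)\sum_{u\in R}\delta_q(u;R)\,b(u).
\]
The benefit of $R$ is $B(R)=B(R;\Q)$.
\end{definition}

The parameter $W$ is our only addition to the model. Probabilities are not renormalized on $W$.

\begin{problem}
\label{problem:main}
Given $T$, its costs, a workload, and an integer $k\ge1$, maximize $B(R)$ subject to $|R|\le k$.
\end{problem}

As in~\cite{aslay}, running times count arithmetic operations, and the probability that $u$ serves a random query is available for each node $u$.

\section{Algorithms}
\label{sec:algorithms}

Section~\ref{sec:dp} contains the whole proof of the main result. Section~\ref{sec:greedy} treats the greedy algorithm.

\subsection{Dynamic programming}
\label{sec:dp}

We first describe the effect of selecting the root of a subtree. We then state the algorithm and prove its optimality and running time.

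\spara{Restricting the workload.}
Let $W_u$ be the set of queries that $u$ does \emph{not} serve, that is, those that mention a variable of $X_u$. For an extra symbol $\epsilon$, put $W_\epsilon=\Q$ and $\bar A_u=A_u\cup\{\epsilon\}$. Since $X_u\subseteq X_v$ for $v\in A_u$,
\begin{equation}
\label{eq:nested}
W_u\subseteq W_v\quad\text{for all }v\in\bar A_u.
\end{equation}

\begin{lemma}
\label{lemma:root}
Let $u$ have children $u_1,\dots,u_d$, let $R\subseteq T_u$, and put $R_i=R\cap T_{u_i}$. Let $W\subseteq\Q$. If $u\notin R$, then
\[
B(R;W)=\sum_i B(R_i;W),
\]
and if $u\in R$, then
\[
B(R;W)=\Pr(W\setminus W_u)\,b(u)+\sum_i B(R_i;W\cap W_u).
\]
\end{lemma}

\begin{proof}
Fix $q\in W$. If $u\in R$ and $u$ serves $q$, then $u$ is the only useful node. Otherwise $u$ neither is useful nor prevents another node from being useful. As no node of one $R_i$ is an ancestor of a node of another, the useful nodes of $R$ are then those of $R_1,\dots,R_d$, each set taken on its own. Add up $b$ over the useful nodes, multiply by $\Pr(q)$, and sum over $q$.
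\end{proof}

\spara{The algorithm.}
The table has an entry $F(u,\kappa,v)$ for each node $u$, budget $0\le\kappa\le k$, and $v\in\bar A_u$. At a leaf, all entries are $0$. At a node $u$ with children $u_1,\dots,u_d$, we set $F=\max\{F^-,F^+\}$, where
\begin{align}
F^-(u,\kappa,v)&=\max_{\kappa_1+\dots+\kappa_d=\kappa}\ \sum_i F(u_i,\kappa_i,v),
\label{eq:minus}\\
F^+(u,\kappa,v)&=\Pr(W_v\setminus W_u)\,b(u)\nonumber\\
&\quad+\max_{\kappa_1+\dots+\kappa_d=\kappa-1}\ \sum_i F(u_i,\kappa_i,u).
\label{eq:plus}
\end{align}
The $\kappa_i$ are nonnegative integers, and an empty maximum is $-\infty$. \emph{Backtracking} from an entry of a leaf returns $\emptyset$. From any other entry, it picks a branch and a split that attain the maximum. It returns the union of the sets obtained from the corresponding entries of the children, together with $u$ if the branch is $F^+$. The algorithm fills the table bottom-up and backtracks from $F(r,k,\epsilon)$.

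For $d=2$ this is the algorithm of~\cite{aslay}, with the entries for budget $0$ written out. Indeed, the first term of~\eqref{eq:plus} appears there as $\mathrm{E}[\delta_q(u;\{u,v\})]\,b(u)$, and $\delta_q(u;\{u,v\})=1$ means exactly that $q\in W_v\setminus W_u$.

\begin{theorem}
\label{theorem:optimal}
Every entry of the table satisfies
\[
F(u,\kappa,v)=\max\{B(R;W_v): R\subseteq T_u,\ |R|\le\kappa\},
\]
and backtracking from it returns a maximizer. In particular, the algorithm solves Problem~\ref{problem:main} optimally.
\end{theorem}

\begin{proof}
We use induction from the leaves, where the only candidate is $R=\emptyset$. Let $u$ be internal.

A candidate without $u$ is obtained by choosing a split $\kappa_1+\dots+\kappa_d=\kappa$ and then, independently, sets $R_i\subseteq T_{u_i}$ with $|R_i|\le\kappa_i$. By Lemma~\ref{lemma:root} its value is $\sum_iB(R_i;W_v)$. A candidate with $u$ is obtained in the same way from a split of $\kappa-1$. By Lemma~\ref{lemma:root} and~\eqref{eq:nested} its value is $\Pr(W_v\setminus W_u)\,b(u)+\sum_iB(R_i;W_u)$.

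For a fixed split, each summand can be maximized separately. By induction its maximum is $F(u_i,\kappa_i,v)$ in the first case and $F(u_i,\kappa_i,u)$ in the second, and backtracking attains it. Maximizing over the splits gives~\eqref{eq:minus} and~\eqref{eq:plus}, which completes the induction. The entry $F(r,k,\epsilon)$ corresponds to Problem~\ref{problem:main}, because $W_\epsilon=\Q$.
\end{proof}

\begin{theorem}
\label{theorem:time}
The algorithm runs in time $\mathcal{O}(nhk^2)$.
\end{theorem}

\begin{proof}
One pass over $T$ computes all $b(u)$. By~\eqref{eq:nested} we have $\Pr(W_v\setminus W_u)=\Pr(W_v)-\Pr(W_u)$, so the first term of~\eqref{eq:plus} takes constant time. For each internal $u$ and each of the $\mathcal{O}(h)$ elements $w\in\bar A_u\cup\{u\}$, start from $M_1(\kappa)=F(u_1,\kappa,w)$ and merge in the other children one at a time:
\begin{equation}
\label{eq:merge}
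M_i(\kappa)=\max_{0\le j\le\kappa}\{M_{i-1}(\kappa-j)+F(u_i,j,w)\}.
\end{equation}
The vectors $M_d$ contain the maxima in~\eqref{eq:minus} and~\eqref{eq:plus}. The work is $\mathcal{O}(k^2)$ per child and per $w$, and there are $n-1$ children in total. If the maximizers are stored, backtracking takes time $\mathcal{O}(n)$.
\end{proof}

This completes the proof of the main result. It used no property of $b$, and no property of the sets $W_u$ other than~\eqref{eq:nested}. That property cannot simply be dropped. On a path with $b\equiv1$ and arbitrary sets $W_u$, the benefit is $\Pr\bigl(\bigcup_{u\in R}(\Q\setminus W_u)\bigr)$, and maximizing it is the $\mathbf{NP}$-hard maximum-coverage problem.

\subsection{Greedy algorithm}
\label{sec:greedy}

The greedy algorithm starts from $R=\emptyset$ and repeatedly adds the internal node that increases $B$ the most, until it has $k$ nodes or none is left. Nemhauser et al.~\cite{nemhauser} proved that this rule attains a $1-1/e$ fraction of the optimum for every monotone submodular set function that vanishes on $\emptyset$. The guarantee in Theorem~3 of~\cite{aslay} therefore follows from the next lemma.

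\begin{lemma}
\label{lemma:coverage}
Give each pair $(x,q)$ of a node and a query the weight $c(x)\Pr(q)$. Then $B(R)$ is the total weight of
\[
\bigcup_{u\in R}T_u\times(\Q\setminus W_u).
\]
Consequently, $B$ is monotone and submodular.
\end{lemma}

\begin{proof}
For a fixed $q$, the useful nodes are the topmost among the nodes of $R$ that serve $q$. Their subtrees are disjoint and contain the subtrees of the other nodes of $R$ that serve $q$. Hence $\sum_{u\in R}\delta_q(u;R)\,b(u)$ is the sum of $c(x)$ over those $x$ for which $(x,q)$ lies in the union. Averaging over $q$ gives the formula. The gain from adding a node is thus the weight of the pairs that it newly covers, which is nonnegative and cannot increase as $R$ grows.
\end{proof}

The lemma also gives the link to facility location mentioned in Section~\ref{sec:related}. Put $p(u)=1-\Pr(W_u)$ and regard $\epsilon$ as the parent of $r$. Let $a(x)$ be the first element of $R\cup\{\epsilon\}$ on the path from $x$ to $\epsilon$, including $x$ itself. Lemma~\ref{lemma:coverage} and~\eqref{eq:nested} give $B(R)=\sum_x c(x)\,p(a(x))$. Maximizing $B$ is therefore the same as minimizing $\sum_x c(x)\bigl(p(x)-p(a(x))\bigr)$. This is a directed $k$-median problem with demands $c$, a free facility at $\epsilon$, and distance $p(x)$ from $x$ to $\epsilon$.

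\section{Extensions}
\label{sec:extensions}

\subsection{Space budgets}

Suppose that node $u$ occupies a positive integer amount of space $s_u$, and that the selected nodes must fit in space $K$. Let $\kappa$ range up to $K$, and replace $\kappa-1$ by $\kappa-s_u$ in~\eqref{eq:plus}. The proofs of Theorems~\ref{theorem:optimal} and~\ref{theorem:time} hold with the same replacement and with $\sum_{x\in R}s_x$ in place of $|R|$. This recovers the exact $\mathcal{O}(nhK^2)$ algorithm of~\cite{aslay}.

\subsection{A sharper running time}

A small subtree cannot use a large budget. Tamir~\cite{tamir} used this fact to save a factor of $k$ for the $k$-median problem on trees, and the same saving is available here. The pair-counting argument below is folklore.

\begin{theorem}
Problem~\ref{problem:main} can be solved in time $\mathcal{O}(nhk)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{theorem:optimal}, each vector in~\eqref{eq:merge} lists the best value of at most $\kappa$ nodes from a ground set, which is a union of subtrees of consecutive children. If that set has $m$ nodes, the vector is nondecreasing and is constant for $\kappa\ge m$. We therefore store it only up to $\min\{k,m\}$.

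Consider a merge of ground sets of sizes $m$ and $m'$, and a budget $\kappa\le\min\{k,m+m'\}$. If a split gives one side more than its size, the surplus fits on the other side, and moving it there loses nothing. So the merge needs only the stored entries, and takes time $\mathcal{O}(\min\{k,m\}\cdot\min\{k,m'\})$.

Number the nodes in preorder, so that the two ground sets are adjacent intervals. Charge the merge to the pairs $(x,y)$ in which $x$ is among the last $\min\{k,m\}$ nodes of the first interval and $y$ is among the first $\min\{k,m'\}$ nodes of the second. All charged pairs satisfy $0<y-x<2k$, so there are fewer than $2nk$ of them. A pair determines $u$, its lowest common ancestor, and the index $i$ with $y\in T_{u_i}$. It is thus charged at most once for each of the $\mathcal{O}(h)$ values of $w$. The remaining work is $\mathcal{O}(k)$ for each $u$ and $w$.
\end{proof}

\section{Conclusions}
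\label{sec:conclusions}

We gave a short proof that the dynamic program of Aslay et al.\ finds an optimal materialization within the stated time. Each table entry is the optimum of the original problem on a subtree and a subset of the queries. Optimality then follows by branching on the root, and the table is small because these subsets are nested. A natural next question is whether other inference methods, such as junction trees with overlapping shortcuts~\cite{ciaperoni}, also give rise to few restricted workloads.

\end{document}
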